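\documentclass[10pt]{article}
\usepackage[a4paper,margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Co}{\mathcal C}
\newcommand{\Fr}{\mathcal F}
\newcommand{\Uad}{\mathcal U}
\newcommand{\fin}{f_{\mathrm{in}}}
\newcommand{\one}{\mathbf 1}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\pair}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sgn}{sgn}

\title{Optimal control of the coagulation--fragmentation equation\\
through a direct comparison estimate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
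Sartor recently developed an optimal control theory for the
coagulation--fragmentation equation with a scalar control multiplying the
coagulation kernel. Its central theorem is the weak-to-weak continuity of the
control-to-state map under perturbations of the coefficients. We give a short,
self-contained proof with a stronger conclusion. Let the coagulation kernels be
bounded by $K_0(1+x)^\mu(1+y)^\mu$, and let the fragmentation be of power-law
type with rate $\alpha_0x^\lambda$, where $\alpha_0>0$ and $0\le\mu<\lambda<1$.
If the controls converge weakly and the coefficients converge within this class,
then the mass-conserving states converge in the norm of $L^1((1+x)\,dx)$,
uniformly in time. The proof consists of a tail bound and a Gr\"onwall estimate,
and uses no compactness of the states. The same estimate gives well-posedness
and, for lower semi-continuous and continuous terminal costs respectively,
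existence of optimal controls and $\Gamma$-convergence. For bounded coagulation
kernels and differentiable terminal costs, we also give short proofs of Sartor's
gradient formula and minimum principle.
\end{abstract}

\section{Introduction}

Consider a population of particles that merge in pairs and break apart, and let
$f(t,x)$ be the number density of particles of size $x>0$. The two mechanisms
are represented by the operators
\begin{align*}
\Co f(x)&=\frac12\int_0^xK(y,x-y)f(y)f(x-y)\,dy-f(x)\int_0^\infty K(x,y)f(y)\,dy,\\
\Fr f(x)&=\int_x^\infty\alpha(y)b(x,y)f(y)\,dy-\alpha(x)f(x),
\end{align*}
with coagulation kernel $K$, break-up rate $\alpha$ and daughter distribution
$b$. The monograph \cite{BLL} covers the history and the analysis of the
equation $\partial_tf=\Co f+\Fr f$.

\subsection{Motivations}

In aerosols and polymer reactors one can act on the frequency of mergers. This
led Sartor \cite{Sartor} to multiply $K$ by a time-dependent control. The
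resulting theory rests on \cite[Theorem 3.3]{Sartor}: if the controls converge
weakly and the coefficients converge, then the states converge weakly in $L^1$.
That theorem gives existence and stability of optimal controls. It also enters
the first-order analysis, through the identification of pointwise and mild
solutions.

The proof in \cite{Sartor} extracts a weakly convergent subsequence of states,
passes to the limit in a product of three weakly convergent factors, and
identifies the limit by a uniqueness theorem from the literature. Our starting
point is that a uniqueness proof already compares two solutions. If the
comparison is made to tolerate different controls and coefficients, the other
steps are no longer needed.

\subsection{The optimal control problem}

Fix $T>0$, $w\ge0$ and $0<u_{\min}\le1\le u_{\max}<\infty$. Let $\Uad$ be the
set of $u\in L^2(0,T)$ with values in $[u_{\min},u_{\max}]$. The state $f_u$ is
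the mass-conserving solution of
\begin{equation}\label{eq:cf}
\partial_tf=u(t)\,\Co f+\Fr f
\end{equation}
starting from a fixed $\fin\ge0$ with finite particle number and finite mass.
Given a terminal cost $\psi$, the problem is
\begin{equation}\label{eq:ocp}\tag{OCP}
\inf_{u\in\Uad}J(u),\qquad
J(u):=\frac w2\int_0^T(u(t)-1)^2\,dt+\psi\bigl(f_u(T)\bigr).
\end{equation}

\subsection{Contributions and related work}

\subsubsection{Related work}

The control results reproved here are Theorems 3.1, 3.2, 3.3, 4.1 and 4.2 of
\cite{Sartor}. We know of no other proof of them. Adjoint methods for pure
fragmentation are studied in \cite{Das}.

Our argument is closest to the uniqueness theory for strong fragmentation.
Testing the difference of two solutions against its weighted sign goes back at
least to Ball and Carr \cite{BC} and Stewart \cite{Stewart90}. Carr \cite{Carr}
and da Costa \cite{daCosta} showed, for the discrete equation, that strong
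fragmentation produces higher moments. Giri and Warnecke \cite{GW} and Giri
\cite{Giri} combined these two ideas for the continuous equation, and
\cite{Giri} is the uniqueness result invoked in \cite{Sartor}. We replace its
bootstrap over moments by a single tail bound that is uniform in the data. The
test function $\min\{x,L\}$ behind this bound is familiar from the study of
gelation; see \cite{EMP,ELMP} for that subject.

That weak convergence of scalar controls can force strong convergence of states
is due to Ball, Marsden and Slemrod \cite{BMS} for bilinear systems. Dirr
\cite{Dirr} treats semilinear systems whose nonlinearity is linearly bounded and
Lipschitz on bounded sets. These results do not apply here, since $\Co$ need not
map the state space into itself and the generator $\Fr$ is also perturbed. We do
use their underlying idea, which is to integrate the oscillating control against
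a fixed trajectory. Subtracting the resulting primitive is a standard device in
averaging.

\subsubsection{Main contributions}

The argument has three parts.
\begin{enumerate}
\item \textbf{A comparison estimate.} For $\alpha_0>0$,
Proposition~\ref{prop:comp} bounds the distance between two solutions with
different controls and coefficients. Its only ingredient is the tail bound of
Lemma~\ref{lem:tail}. It yields both existence and uniqueness of the state, so
no well-posedness theorem has to be imported.

\item \textbf{Continuity, existence and stability.} The estimate gives
\cite[Theorem 3.3]{Sartor} by dominated convergence, with convergence in the
weighted norm in place of weak convergence in $L^1$
(Theorem~\ref{thm:cont}). The Dunford--Pettis theorem, the weak
Arzel\`a--Ascoli theorem, the Egorov product lemma and the identification of
weak limits all drop out. Existence of optimal controls and
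$\Gamma$-convergence follow under weaker assumptions on $\psi$. If $\alpha_0=0$,
a change of time gives existence of optimal controls whenever the state is well
defined.

\item \textbf{Gradient and minimum principle.} For bounded $K$, the tail bound
gives Duhamel's formula directly. One exact duality identity then gives the
gradient (Theorems~\ref{thm:grad} and~\ref{thm:pmp}). We need neither the
Trotter--Kato theorem nor the linearised equation and its evolution family.
\end{enumerate}

\section{The controlled equation}

This section fixes the framework, proves the comparison estimate and deduces
well-posedness.

\subsection{Functional setting}

Let $X_0=L^1(0,\infty)$, with norm $\norm\cdot_0$, and
$X=L^1((0,\infty),(1+x)\,dx)$, with norm $\norm\cdot$. The space $X$ is called
$X_{0,1}$ in \cite{Sartor}. Its dual $X^*$ consists of the functions $\varphi$
for which $\varphi/(1+x)$ is essentially bounded. We write $\norm\cdot_*$ for
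the dual norm and $\pair\varphi h=\int\varphi h\,dx$. Integrals without limits
run over $(0,\infty)$. The subscript $2$ refers to $L^2(0,T)$. Finally, $P_L$ is
multiplication by $\one_{(0,L)}$.

\subsection{Standing assumptions and the notion of solution}

Throughout, $0\le\fin\in X$, and the coefficients satisfy the hypotheses of
\cite{Sartor}.

\medskip
\noindent\textbf{Assumptions H.}
\begin{itemize}
\item[\textbf{(H1)}] $K$ is measurable, symmetric and nonnegative.
\item[\textbf{(H2)}] $K(x,y)\le K_0(1+x)^\mu(1+y)^\mu$, where $0\le\mu<1$.
\item[\textbf{(H3)}] $\alpha(x)=\alpha_0x^\lambda$, where $\alpha_0\ge0$ and
$\mu<\lambda<1$.
\item[\textbf{(H4)}] $b(x,y)=(2+\nu)x^\nu y^{-1-\nu}\one_{\{x<y\}}$, where
$-1<\nu\le0$.
\end{itemize}
Thus $\int xb(x,y)\,dx=y$ and $\int b(x,y)\,dx=N:=(2+\nu)/(1+\nu)$.

Let $Q$ be the symmetric bilinear map with $\Co f=Q(f,f)$, so that
$\Co f-\Co g=Q(f+g,f-g)$. For $p,h\in X$ and bounded $\varphi$, Fubini's theorem
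gives
\begin{align}
\pair\varphi{Q(p,h)}&=\frac12\iint K(x,y)
\bigl[\varphi(x+y)-\varphi(x)-\varphi(y)\bigr]h(x)p(y)\,dx\,dy,\label{eq:Q}\\
\pair\varphi{\Fr h}&=\int\alpha(y)
\Bigl[\int_0^y\varphi(x)b(x,y)\,dx-\varphi(y)\Bigr]h(y)\,dy.\label{eq:F}
\end{align}
Consequently
\begin{gather}
\norm{Q(p,h)}_0\le\frac32\iint K|h(x)p(y)|\,dx\,dy\le\frac32K_0\norm p\norm h,
\qquad \norm{\Fr h}_0\le(N+1)\alpha_0\norm h,\label{eq:X0}\\
\norm{Q(p,h)}\le\iint(2+x+y)K|h(x)p(y)|\,dx\,dy,\label{eq:X}
\end{gather}
where the last integral may be infinite.

\begin{definition}\label{def:sol}
A \emph{solution} of \eqref{eq:cf} is a nonnegative $f\in C([0,T];X)$ such that
$\int xf(t,x)\,dx$ is constant and
\[
f(t)=f(0)+\int_0^t\bigl(u\,\Co f+\Fr f\bigr)(s)\,ds\quad\text{in }X_0,
\qquad 0\le t\le T.
\]
\end{definition}

Taking $\varphi=1$ in \eqref{eq:Q} and \eqref{eq:F}, and using conservation of
mass, we obtain
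\begin{equation}\label{eq:apriori}
\norm{f(t)}\le e^{(N-1)\alpha_0t}\norm{f(0)}.
\end{equation}

\begin{remark}
These are the states used in \cite{Sartor}. There they solve the integral
equation for a.e.\ $x$, are bounded in $X$ and conserve mass
\cite[Definition 2.1, Theorem 2.8]{Sartor}. By \eqref{eq:X0}, such a function
solves the equation in $X_0$ and is continuous in $X_0$. It is continuous in $X$
because $\int x|f(t)-f(s)|\,dx=2\int x(f(t)-f(s))_+\,dx\to0$ as $s\to t$, by
dominated convergence. Conversely, by Fubini's theorem a solution in our sense
has a representative that solves the equation for a.e.\ $x$.
\end{remark}

\begin{remark}
Conservation of mass has to be part of the definition. For $K=0$, $\alpha_0=1$
and $\nu=0$, the function $e^t(1+x^\lambda)^{-1-2/\lambda}$ lies in $X$ and
satisfies \eqref{eq:cf}, but its mass grows. This phenomenon is classical
\cite{ZM,Banasiak}. The uniqueness statements in \cite{Sartor,Giri} must
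therefore be read as excluding such solutions. We do not use those statements.
\end{remark}

\subsection{Comparison estimate and well-posedness}\label{sec:comp}

\begin{theorem}[Well-posedness]\label{thm:wp}
Assume that $\alpha_0>0$ or that $K$ is bounded. For each $u\in\Uad$,
equation \eqref{eq:cf} has exactly one solution $f_u$ with $f_u(0)=\fin$.
\end{theorem}

The proof follows two estimates, which we state uniformly in the data. Fix
$K_0$, $\mu$ and a compact set $\Pi\subset(0,\infty)\times(\mu,1)\times(-1,0]$.
Call a solution $f$ \emph{admissible} if its control is in $\Uad$, its kernel
satisfies (H2) with these $K_0$ and $\mu$, its parameters
$(\alpha_0,\lambda,\nu)$ lie in $\Pi$, and $f(0)\le\fin$. In this subsection,
constants depend only on $K_0,\mu,\Pi,T,u_{\max}$ and $\norm\fin$. Set
\[
E_f(L):=\sup_{t\le T}\int_L^\infty xf\,dx+L\int_0^T\!\!\int_L^\infty\alpha f\,dx\,dt,
\qquad m_f(t):=\int(1+x)^{1+\mu}f(t,x)\,dx.
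\]

\begin{lemma}[Tail bound]\label{lem:tail}
There is a bounded function $\varepsilon$ on $[1,\infty)$, tending to $0$ at
infinity, such that every admissible solution satisfies
\[
E_f(L)\le\varepsilon(L)\quad(L\ge1),\qquad
\int_0^T\bigl(m_f+\norm{\Co f}\bigr)\,dt\le C.
\]
\end{lemma}

\begin{proof}
Let $L\ge2$ and test the equation with $\theta(x)=\min\{x,L\}$. The bracket in
\eqref{eq:F} vanishes for $y\le L$ and equals $L\int_{L/y}^1s^\nu\,ds$ for
$y>L$. Since $s^\nu\ge1$,
\[
\pair\theta{\Fr f}\ge\frac L2\int_{2L}^\infty\alpha f\,dy.
\]
For $x\le y$ we have
$\theta(x)+\theta(y)-\theta(x+y)\le\theta(x)\one_{\{y>L/2\}}$. Moreover
$(1+x)^\mu\theta(x)\le L^\mu(1+x)$, and $(1+y)^\mu\le C\alpha(y)$ for $y\ge1$.
By symmetry in \eqref{eq:Q} and by \eqref{eq:apriori},
\[
-\pair\theta{\Co f}\le CL^\mu\int_{L/2}^\infty\alpha f\,dy.
\]
Since $x-\theta(x)=(x-L)_+$ and mass is conserved, it follows that
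\[
\int(x-L)_+f(t)\,dx+\frac L2\int_0^t\!\!\int_{2L}^\infty\alpha f\,dy\,ds
\le\int(x-L)_+\fin\,dx+CL^{\mu-1}E_f(L/2).
\]
As $(x-L)_+\ge x/2$ for $x\ge2L$, this gives
\begin{equation}\label{eq:rec}
E_f(2L)\le6\int_L^\infty x\fin\,dx+C_1L^{\mu-1}E_f(L/2).
\end{equation}
Choose $L_0\ge2$ with $C_1L_0^{\mu-1}\le\frac12$. By \eqref{eq:apriori},
$E_f(L)\le CL$ for $L\ge1$. Hence $M:=\sup_{[1,\Lambda]}E_f$ is finite for every
$\Lambda$, and \eqref{eq:rec} gives $M\le 2CL_0+6\norm\fin+M/2$. So $E_f$ is
bounded on $[1,\infty)$, uniformly in $f$. Inserting this bound into
\eqref{eq:rec} proves the first claim.

On $(2^j,2^{j+1})$, with $j\ge0$, we have
$(1+x)^{1+\mu}\le C2^{-j(\lambda-\mu)}\,2^j\alpha(x)$. Therefore
\[
\int_0^Tm_f\,dt\le C+C\sum_{j\ge0}2^{-j(\lambda-\mu)}E_f(2^j)\le C.
\]
Finally, $\norm{\Co f}\le2K_0m_f\norm f$ by \eqref{eq:X}.
\end{proof}

\begin{proposition}[Comparison]\label{prop:comp}
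Let $f$ and $g$ be admissible solutions with data $(u,K,\alpha,b)$ and
$(v,\tilde K,\tilde\alpha,\tilde b)$, and operators $\Co,\Fr$ and
$\tilde\Co,\tilde\Fr$. Put $R(t):=\int_0^t(u-v)\,\tilde\Co g\,ds$ and
\[
\Delta:=\sup_{t\le T}\norm{R(t)}+\int_0^T\Bigl(\norm{(\Co-\tilde\Co)g}_0
+\norm{(\Fr-\tilde\Fr)g}_0+\norm{(\alpha-\tilde\alpha)g}_0\Bigr)dt.
\]
Then, for every $L\ge1$,
\begin{equation}\label{eq:comp}
\sup_{t\le T}\norm{f(t)-g(t)}\le
C\bigl(\norm{f(0)-g(0)}+\varepsilon(L)+L\Delta\bigr).
\end{equation}
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:tail}, $R\in C([0,T];X)$. The corrected difference
$z:=f-g-R$ satisfies, in $X_0$,
\[
\partial_tz=u\,Q(f+g,z)+\Fr z+r,\qquad
r:=u\,Q(f+g,R)+\Fr R+u(\Co-\tilde\Co)g+(\Fr-\tilde\Fr)g.
\]
By \eqref{eq:X0} and \eqref{eq:apriori}, $\int_0^T\norm r_0\,dt\le C\Delta$.

Let $\rho(x)=(1+x)\one_{(0,L)}(x)$ and $\varphi=\rho\sgn z$. For a.e.\ $x$ the
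function $z(\cdot,x)$ is absolutely continuous, so
$\frac d{dt}\norm{P_Lz}=\pair\varphi{\partial_tz}$. Since
\[
\bigl[\varphi(x+y)-\varphi(x)-\varphi(y)\bigr]z(x)
\le\bigl[\rho(x+y)-\rho(x)+\rho(y)\bigr]|z(x)|\le2(1+y)|z(x)|,
\]
formula \eqref{eq:Q} gives $\pair\varphi{Q(f+g,z)}\le K_0(m_f+m_g)\norm z$.
Next, $\pair\varphi{\Fr z}\le\pair\rho{\Fr|z|}$. For the test function $\rho$,
the bracket in \eqref{eq:F} equals $N-1$ if $y<L$ and is at most $N(1+L)$
otherwise. Thus
\[
\frac d{dt}\norm{P_Lz}\le C(1+m_f+m_g)\norm z
+CL\int_L^\infty\alpha|z|\,dx+2L\norm r_0.
\]
Large sizes are controlled by Lemma~\ref{lem:tail}. Indeed,
$|z|\le f+g+|R|$ and $\alpha g\le\tilde\alpha g+|\alpha-\tilde\alpha|g$, so
\[
\sup_{t\le T}\norm{z-P_Lz}+L\int_0^T\!\!\int_L^\infty\alpha|z|\,dx\,dt
\le2E_f(L)+2E_g(L)+CL\Delta.
\]
Together, the last two inequalities give
\[
\norm{z(t)}\le\norm{z(0)}+C\bigl(\varepsilon(L)+L\Delta\bigr)
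+C\int_0^t(1+m_f+m_g)\norm z\,ds.
\]
Since $\int_0^T(m_f+m_g)\,dt\le C$ and $\norm R\le\Delta$, Gr\"onwall's lemma
yields \eqref{eq:comp}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:wp}]
Let $\alpha_0>0$. For uniqueness, apply \eqref{eq:comp} with $\Delta=0$ and let
$L\to\infty$.

For existence, use the customary truncation $K_n=K\one_{\{x+y\le n\}}$ with
initial datum $P_n\fin$ \cite{Stewart89}. Then \eqref{eq:cf} is an ordinary
differential equation in $P_nX$ whose right-hand side is Lipschitz on bounded
sets. Solve it with $|f|$ in place of $f$ in the two gain terms. The local
solution satisfies $\partial_tf+af\ge0$ with $a$ bounded, so it is nonnegative
and solves the unmodified equation. Testing with $x\one_{(0,n]}$ shows that it
conserves mass. By \eqref{eq:apriori} it extends to an admissible solution $f_n$
on $[0,T]$.

We have $0\le K-K_n\le K_0n^{\mu-1}(1+x)(1+y)$. Hence $\Delta\le Cn^{\mu-1}$ for
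the pair $f_n,f_k$ with $k\ge n$. Letting $n\to\infty$ and then $L\to\infty$ in
\eqref{eq:comp} shows that $(f_n)$ is a Cauchy sequence in $C([0,T];X)$. By
\eqref{eq:X0} and the bound on $K-K_n$, its limit is a solution.

If $\alpha_0=0$ and $K$ is bounded, then $Q$ is bounded on $X$ by \eqref{eq:X},
and \eqref{eq:Q} holds for $\varphi(x)=x$. The argument for ordinary
differential equations then gives existence and uniqueness in $X$ itself,
without truncation.
\end{proof}

\section{Optimal controls and their stability}

We say that coefficients $(K_n,\alpha_n,b_n)$, with parameters
$(\alpha_0^n,\lambda_n,\nu_n)$, \emph{converge} to $(K,\alpha,b)$ if
\begin{itemize}
\item[\textbf{(C)}] $K_n\to K$ a.e., all these kernels satisfy (H2) with the
same $K_0$ and $\mu$, and
$(\alpha_0^n,\lambda_n,\nu_n)\to(\alpha_0,\lambda,\nu)
\in(0,\infty)\times(\mu,1)\times(-1,0]$.
\end{itemize}
This is implied by conditions (C2)--(C4) of \cite{Sartor}, which require locally
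uniform convergence of the kernels. After discarding finitely many $n$, all the
parameters lie in one compact set $\Pi$ as in Section~\ref{sec:comp}. The states
then exist, are unique and are admissible. Let $J_n$ be the cost associated with
the $n$-th coefficients.

\begin{theorem}[Existence of optimal controls]\label{thm:ex}
Suppose that $f_u$ exists and is unique for every $u\in\Uad$, so that $J$ is
defined; this is automatic if $\alpha_0>0$ or $K$ is bounded. If
$\psi\colon X\to\R$ is lower semi-continuous for the norm of $X$, then
\eqref{eq:ocp} has a minimiser.
\end{theorem}

\begin{theorem}[$\Gamma$-convergence]\label{thm:gamma}
Assume \textup{(C)}, and let $\psi\colon X\to\R$ be continuous for the norm of
$X$. Then $J_n$ $\Gamma$-converges to $J$ on $\Uad$ for the weak topology of
$L^2(0,T)$. Every weak accumulation point of a sequence of minimisers of $J_n$
minimises $J$.
\end{theorem}

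Continuity or lower semi-continuity for the weak topology of $X_0$ implies the
same property for the norm of $X$. So these statements contain
\cite[Theorems 3.1 and 3.2]{Sartor}; see Remark~\ref{rem:gel} for the case
$\alpha_0=0$. We first prove the continuity theorem and then deduce both.

\subsection{Continuous dependence}

\begin{theorem}[Weak-to-strong continuity]\label{thm:cont}
Assume \textup{(C)}, and let $u_n\in\Uad$ converge weakly to $u$ in $L^2(0,T)$.
Let $f_n$ and $f$ be the solutions with data $(u_n,K_n,\alpha_n,b_n)$ and
$(u,K,\alpha,b)$ starting from $\fin$. Then
\[
\sup_{t\le T}\int(1+x)\,|f_n(t,x)-f(t,x)|\,dx\longrightarrow0.
\]
\end{theorem}

\begin{proof}
Apply Proposition~\ref{prop:comp} to the pair $(f_n,f)$. It suffices to show
that $\Delta_n\to0$, for then we let $n\to\infty$ and afterwards $L\to\infty$ in
\eqref{eq:comp}. Note that the only state appearing in $\Delta_n$ is $f$.

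The primitives $\int_0^t(u_n-u)\,ds$ are equi-Lipschitz and tend to $0$
pointwise, hence uniformly. So the linear maps
$q\mapsto\int_0^{\,\cdot}(u_n-u)q\,ds$, from $L^1(0,T;X)$ to $C([0,T];X)$, tend
to $0$ on step functions. Their norms are at most $u_{\max}$, so they tend to
$0$ on every $q$. By Lemma~\ref{lem:tail} we may take $q=\Co f$, which gives
$\sup_t\norm{R_n(t)}\to0$.

For the other terms we have
\begin{align*}
\norm{(\Co_n-\Co)f}_0&\le\frac32\iint|K_n-K|\,f(x)f(y)\,dx\,dy,\\
\norm{(\Fr_n-\Fr)f}_0&\le C\norm{(\alpha_n-\alpha)f}_0
+\norm{\alpha f}_0\int_0^1\bigl|(2+\nu_n)s^{\nu_n}-(2+\nu)s^\nu\bigr|\,ds.
\end{align*}
Here $|K_n-K|\le K_0(1+x)(1+y)$, $|\alpha_n-\alpha|\le C(1+x)$ and
$\inf_n\nu_n>-1$. By dominated convergence, each term on the right tends to $0$
in $L^1(0,T)$.
\end{proof}

\subsection{Proofs of existence and stability}

The set $\Uad$ is compact and metrisable for the weak topology of $L^2(0,T)$,
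and the running cost is weakly lower semi-continuous.

\begin{proof}[Proof of Theorem~\ref{thm:ex}]
It suffices to show that $u\mapsto f_u(T)\in X$ is continuous for the weak
topology on $\Uad$, since $J$ is then lower semi-continuous on a compact set.
For $\alpha_0>0$ this is Theorem~\ref{thm:cont}. For $\alpha_0=0$, let $g$ be
the state with constant control $u_{\max}$. A change of time and uniqueness give
\begin{equation}\label{eq:time}
f_u(t)=g\Bigl(\frac1{u_{\max}}\int_0^tu(s)\,ds\Bigr),
\end{equation}
and the claim follows from the continuity of $g$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gamma}]
If $u_n\rightharpoonup u$, the terminal costs converge by
Theorem~\ref{thm:cont}. Hence $J(u)\le\liminf J_n(u_n)$, and $J_n(v)\to J(v)$
for each fixed $v\in\Uad$. This is $\Gamma$-convergence. If the $u_n$ are
minimisers and $u_n\rightharpoonup u$ along a subsequence, then along it
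$J(u)\le\liminf J_n(u_n)\le\lim J_n(v)=J(v)$ for all $v\in\Uad$.
\end{proof}

\begin{remark}\label{rem:gel}
Unique solvability of the state equation is presupposed in
\cite[Theorem 3.1]{Sartor} as well. When $\alpha_0=0$ it does not follow from
Assumptions H: for $K=(xy)^\mu$ with $\mu>1/2$, nonzero solutions lose mass in
finite time \cite{EMP}. One may then drop conservation of mass and ask only that
solutions be nonnegative and bounded in $X$. Whenever this defines $f_u$
uniquely, \eqref{eq:time} still holds with $g$ continuous in $X_0$. A minimiser
therefore still exists for the $X_0$-weakly lower semi-continuous costs of
\cite{Sartor}.
\end{remark}

\section{First-order analysis and optimality conditions}

As in \cite[Section 4]{Sartor}, we now assume that $K$ is bounded and that
$\psi\colon X\to\R$ is Fr\'echet differentiable. Any $\alpha_0\ge0$ is allowed.
By \eqref{eq:X}, $Q$ is bounded from $X\times X$ to $X$. So $\Co$ is Lipschitz
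on bounded subsets of $X$, and
\begin{equation}\label{eq:quad}
\Co(f+h)=\Co f+D\Co[f]h+\Co h,\qquad D\Co[f]=2Q(f,\cdot).
\end{equation}
With $B_u(t):=u(t)D\Co[f_u(t)]$, the adjoint problem is
\begin{equation}\label{eq:adj}
-\partial_t\varphi=\Fr^*\varphi+B_u(t)^*\varphi,\qquad
\varphi(T)=D\psi\bigl(f_u(T)\bigr).
\end{equation}
It is understood in the mild weak-$*$ sense of \cite{Sartor}, recalled in
\eqref{eq:mildadj} below. The following results are
\cite[Theorems 4.1 and 4.2]{Sartor}.

\begin{theorem}[Gradient]\label{thm:grad}
For each $u\in\Uad$, problem \eqref{eq:adj} has a unique solution $\varphi_u$.
As $v\to u$ in $L^2(0,T)$ with $v\in\Uad$,
\[
J(v)=J(u)+\pair{\nabla J(u)}{v-u}_2+o\bigl(\norm{v-u}_2\bigr),\qquad
\nabla J(u):=w(u-1)+\pair{\varphi_u}{\Co f_u}.
\]
If $D\psi$ is Lipschitz on bounded sets, then $\nabla J\colon\Uad\to L^2(0,T)$
is Lipschitz.
\end{theorem}

\begin{theorem}[Minimum principle]\label{thm:pmp}
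Let $u$ be a local minimiser of $J$ on $\Uad$ for the norm of $L^2(0,T)$. For
a.e.\ $t$, the value $u(t)$ minimises
\[
H_t(\omega):=\frac w2(\omega-1)^2+\omega\,\sigma(t),\qquad
\sigma(t):=\pair{\varphi_u(t)}{\Co f_u(t)},
\]
over $[u_{\min},u_{\max}]$. If $w>0$, then $u(t)$ is the projection of
$1-\sigma(t)/w$ onto this interval.
\end{theorem}

\subsection{The mild formulation and the adjoint equation}

We recall the construction of the fragmentation semigroup by truncation; compare
\cite{MLM}. The space $P_LX$ is invariant under $\Fr$. On it, $\Fr$ is bounded
and $\Fr+\alpha(L)I$ is positive. Hence $e^{t\Fr}$ is positive, and the
computation behind \eqref{eq:apriori} bounds its norm by $e^{(N-1)\alpha_0t}$.
These operators are consistent as $L$ varies, so they extend by density to a
$C_0$-semigroup $S(t)$ on $X$. Any $C_0$-semigroup whose generator agrees with
$\Fr$ on the spaces $P_LX$ coincides with $S$. In particular, $S$ is the
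semigroup used in \cite{Sartor}.

\begin{lemma}\label{lem:mild}
For all $u,v\in\Uad$, with $C$ independent of $u$ and $v$,
\begin{gather}
f_u(t)=S(t)\fin+\int_0^tS(t-s)\,u(s)\,\Co f_u(s)\,ds,\label{eq:mild}\\
\sup_{t\le T}\norm{f_v(t)-f_u(t)}\le C\norm{v-u}_2.\label{eq:lip}
\end{gather}
\end{lemma}

\begin{proof}
Write $f=f_u$. In $P_LX$ we have
\[
\partial_tP_Lf=\Fr P_Lf+uP_L\Co f+r_L,\qquad r_L:=P_L\Fr(f-P_Lf).
\]
Here $\norm{r_L}\le N(1+L)\int_L^\infty\alpha f\,dx$. This vanishes if
$\alpha_0=0$, and otherwise tends to $0$ in $L^1(0,T)$ by Lemma~\ref{lem:tail}.
Apply variation of constants in $P_LX$, where $\Fr$ is bounded, and let
$L\to\infty$. This proves \eqref{eq:mild}. Subtracting two instances of it gives
$\norm{f_v(t)-f_u(t)}\le C\int_0^t(|v-u|+\norm{f_v-f_u})\,ds$, and
\eqref{eq:lip} follows from Gr\"onwall's lemma.
\end{proof}

A solution of \eqref{eq:adj} is a weak-$*$ continuous, hence bounded, map
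$\varphi\colon[0,T]\to X^*$ such that
\begin{equation}\label{eq:mildadj}
\pair{\varphi(s)}p=\pair{D\psi(f_u(T))}{S(T-s)p}
+\int_s^T\pair{\varphi(t)}{B_u(t)S(t-s)p}\,dt
\end{equation}
for all $p\in X$ and $s\in[0,T]$. The weak-$*$ continuous maps form a Banach
space under the norm $\sup_te^{-\kappa(T-t)}\norm{\varphi(t)}_*$. The right-hand
side of \eqref{eq:mildadj} defines an affine map of this space into itself, by
dominated convergence. Since $S$ and $B_u$ are bounded uniformly in $t$ and $u$,
its Lipschitz constant is at most $C/\kappa$. Taking $\kappa$ large, we obtain a
unique solution $\varphi_u$, and
\begin{equation}\label{eq:adjbound}
\sup_{t\le T}\norm{\varphi_u(t)}_*\le C\norm{D\psi(f_u(T))}_*.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:grad}}

\textbf{Gradient formula.} Put $h=f_v-f_u$ and $q=v\,\Co f_v-u\,\Co f_u$. By
\eqref{eq:mild} and \eqref{eq:quad},
\[
h(t)=\int_0^tS(t-s)q(s)\,ds,\qquad q-B_uh=(v-u)\,\Co f_v+u\,\Co h.
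\]
Take $p=q(s)$ in \eqref{eq:mildadj} and integrate in $s$. Fubini's theorem gives
the exact identity
\[
\pair{D\psi(f_u(T))}{h(T)}=\int_0^T\pair{\varphi_u}{q-B_uh}\,dt
=\int_0^T\pair{\varphi_u}{(v-u)\,\Co f_v+u\,\Co h}\,dt.
\]
By \eqref{eq:lip}, the left-hand side equals
$\psi(f_v(T))-\psi(f_u(T))+o(\norm{v-u}_2)$, and the right-hand side equals
$\int_0^T(v-u)\pair{\varphi_u}{\Co f_u}\,dt+O(\norm{v-u}_2^2)$. Adding the
running cost proves the expansion.

\smallskip
\noindent\textbf{Lipschitz continuity.} Let $D\psi$ be Lipschitz on bounded
sets. By \eqref{eq:apriori} and \eqref{eq:adjbound}, $\varphi_u$ is bounded
uniformly in $u$. By \eqref{eq:lip}, both
$\norm{\varphi_v(T)-\varphi_u(T)}_*$ and
$\int_0^T\norm{B_v-B_u}_{\mathcal L(X)}\,dt$ are at most $C\norm{v-u}_2$.
Subtracting two instances of \eqref{eq:mildadj} therefore gives
\[
\norm{\varphi_v(s)-\varphi_u(s)}_*\le C\norm{v-u}_2
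+C\int_s^T\norm{\varphi_v-\varphi_u}_*\,dt.
\]
By Gr\"onwall's lemma, $u\mapsto\varphi_u(t)$ is Lipschitz, uniformly in $t$.
The same holds for $u\mapsto\Co f_u(t)$. Both maps are bounded, so their pairing
is Lipschitz, and so is $\nabla J$. \qed

\subsection{Proof of Theorem~\ref{thm:pmp}}

Choose $v\in\Uad$ such that $v(t)$ minimises $H_t$ for every $t$. If $w>0$, this
is the projection in the statement. If $w=0$, take $u_{\min}$ where $\sigma\ge0$
and $u_{\max}$ elsewhere. Local minimality along the segment from $u$ to $v$,
Theorem~\ref{thm:grad} and the convexity of $H_t$ give
\[
0\le\pair{\nabla J(u)}{v-u}_2=\int_0^TH_t'(u)\,(v-u)\,dt
\le\int_0^T\bigl(H_t(v)-H_t(u)\bigr)\,dt.
\]
The last integrand is nonpositive, so it vanishes a.e. If $w>0$, the minimiser
of $H_t$ is unique, and thus $u=v$ a.e. \qed

\section{Conclusion and perspectives}

Under Assumptions H with $\alpha_0>0$, the estimate \eqref{eq:comp} gives
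existence and uniqueness of the mass-conserving state and its strong dependence
on weakly convergent controls. For bounded coagulation kernels, the same tail
bound gives the mild formulation on which the first-order analysis rests. Two
questions are left open.
\begin{itemize}
\item[(a)] \textbf{Other fragmentation laws.} Lemma~\ref{lem:tail} uses a lower
bound on the break-up of large particles. We have not treated the wider classes
of coefficients outlined in \cite[Remark 2.6]{Sartor}, where well-posedness is
taken as a hypothesis.
\item[(b)] \textbf{Gradients for unbounded kernels.} For $\alpha_0>0$,
Lemma~\ref{lem:tail} gives $\Co f_u\in L^1(0,T;X)$ without boundedness of $K$.
It would be interesting to know whether the gradient formula extends to that
case.
\end{itemize}

\end{document}
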